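# Fixed-domain asymptotic theory for varying coefficient and nonseparable regression models

Claude

*Autonomous unpublished manuscript*

**Abstract** Varying coefficient models (VCMs) with dependent, conditionally heteroscedastic errors have an asymptotic theory when the sampling region grows. On a fixed region even a constant mean is usually not estimable. We study the more general model $Y(s)=F(s,W(s),e(s))$ at $n$ quasi-uniform sites in $[0,1]^d$, where $F$ is unknown, infinitely differentiable and has a positive derivative in the scalar error. The covariates form a stationary Gaussian field with Matérn-type smoothness indices $\nu_1,\dots,\nu_q$. The error is an independent, locally nondeterministic field with smoothness $\nu_0$ and unknown law. For any prescribed $\epsilon>0$, a local polynomial estimator recovers the effect of the $a$th covariate, uniformly over the sites, at the rate $n^{-1/2-(\nu_0-\nu_a)/d+\epsilon}$. Apart from $\epsilon$, this rate of convergence cannot be improved even in the Gaussian linear model. In a VCM, suppose the unknown scale function has nonzero curvature in one regressor with $\nu_a<\nu_0+d/2$. Then every coefficient function is estimable at that rate. This includes the intercept and the coefficients of very smooth regressors, which cannot be estimated under homoscedastic Gaussian errors. We also give rates under measurement error in the response and under Gaussian spatial confounding.

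**Keywords** Conditional heteroscedasticity · Infill asymptotics · Local polynomial estimation · Nonseparable model · Varying coefficient model

## 1 Introduction

In a varying coefficient model (VCM) the response is linear in regressors $X$, with coefficients that depend on another covariate $Z$. Building on Robinson (2011), Bandyopadhyay and Maity (2018) studied the spatial model $Y_i=X_i'\theta(Z_i)+\sigma_i(X_i,Z_i)e_i$, with unknown scales $\sigma_i$ and dependent errors $e_i$. They proved that local polynomial estimators are consistent and asymptotically normal as the region grows. They left aside efficient estimation and *infill* sampling, in which a fixed region is observed more and more densely.

The classical infill results are negative. One realization of a continuous error field does not average out, so least squares can be inconsistent (Lahiri 1996). With Gaussian errors, a change of the mean that lies in the Cameron–Martin space of the error cannot be detected consistently by any method (Stein 1999).

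Recent work shows that rough covariates escape this obstruction. Bolin and Wallin (2024) studied generalized least squares in the linear model. Datta and Stein (2025) showed that local differencing estimates a linear slope when the covariate is less than $d/2$ orders smoother than the error and the confounding is sufficiently smooth. They also showed that the gap $d/2$ is sharp. Huang (2026) gave identification and impossibility results for the shape of a nonlinear effect. All of these results concern an additive error.

Additivity matters here. With one covariate $W$ and $Y=\mu(W)+\sigma(W)e$, a small increment of the response is approximately
$$\{\mu'(W)+\sigma'(W)e\}\,\Delta W+\sigma(W)\,\Delta e .$$
Differencing therefore leaves the *level* of the error inside the slope, where it again fails to average out. In fact no estimator of the intercept that is linear in the responses is consistent when $\sigma$ is unknown (Theorem 3).

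In this article we treat the problem for Gaussian covariate fields and smooth regression functions. The first result does not need the location–scale form. For any smooth response function with a positive derivative in a scalar error, the effect of each covariate can be estimated with the same exponent as a linear slope with known error covariance, up to an arbitrarily small loss (Theorem 1). The method fits an unknown transformation of the response whose increments are locally uncorrelated with those of the covariates.

The second result is specific to VCMs. If the scale is curved in one sufficiently rough regressor, then the entire regression function is estimable at the rate belonging to that regressor (Theorem 2). This covers the intercept, a smooth spatial trend, and the effects of covariates beyond the threshold of Datta and Stein. None of these is estimable under homoscedastic Gaussian errors. We know of no earlier fixed-domain result of either kind.

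Several ingredients come from elsewhere. Inverting a monotone structural function is standard for independent data (Matzkin 2003; Chesher 2003), and so is identification through heteroscedasticity (Klein and Vella 2010). Products of local differences are the tool of Datta and Stein (2025), and Anderes and Chatterjee (2009) used local increments to recover a deformation from one realization. We also use local nondeterminism (Pitt 1978) and unbiased corrections for measurement error (Stefanski 1989).

Section 2 describes the model and the estimator. The results are in Sect. 3, an example is in Sect. 4, and the proofs are in Sect. 5. Supporting lemmas are proved in the Appendix.

## 2 Nonparametric varying coefficient and nonseparable models

### 2.1 Model specification

Let $s_1,\dots,s_n$ be nonrandom sites in $\mathcal D=[0,1]^d$, which may change with $n$. Let $W=(W_1,\dots,W_q)$ be an observed random field and $e$ an unobserved scalar field. We consider
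$$Y_i=F(s_i,W(s_i),e(s_i))+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$
The measurement errors $\varepsilon_i$ are iid and independent of $(W,e)$. They have mean zero, all moments finite, and a fixed variance $\varsigma^2\ge0$.

The VCM is the case $W=(X_1,\dots,X_L,Z)$, $w=(x_1,\dots,x_L,z)$ and
$$F(s,w,e)=\mu(s,w)+\sigma(s,w)e,\qquad \mu(s,w)=\theta_0(s,z)+\sum_{l=1}^Lx_l\theta_l(s,z). \tag{2}$$
Both $\theta$ and $\sigma>0$ are unknown. The argument $s$ allows the scale and the coefficients to vary smoothly from unit to unit.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We assume the following.

**(S)** The sites are at least $cn^{-1/d}$ apart, and every point of $\mathcal D$ is within $Cn^{-1/d}$ of a site.

**(W)** $W$ is a stationary Gaussian field on $\mathbb R^d$. For some $\nu_1,\dots,\nu_q>0$, its spectral density matrix satisfies, in the positive semidefinite order,
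$$c\Lambda(\omega)\le f(\omega)\le C\Lambda(\omega),\qquad \Lambda(\omega)=\operatorname{diag}\{(1+|\omega|^2)^{-\nu_a-d/2}\}.$$

The error satisfies one of the next two conditions, with an index $\nu_0>0$.

**(E)** The field $e$ is independent of $W$, and its paths lie in the Hölder space $C^\alpha(\mathcal D)$ for every $\alpha<\nu_0$. For every $N$ there is a constant $C_N$ with the following property. Given $N$ points at mutual distances at least $\delta\in(0,1]$, the value of $e$ at one of them has a conditional density, given its values at the others, bounded by $C_N\delta^{-\nu_0}$. In this case we put $\chi=d/2$.

**(E′)** The field $(e,W)$ satisfies (W) with indices $\nu_0,\dots,\nu_q$. For some $\chi\in[0,d/2]$, the cross-spectra satisfy $|f_{a0}(\omega)|\le C(1+|\omega|)^{-\nu_a-\nu_0-\chi-d}$ for $1\le a\le q$.

Condition (E) requires no normality, stationarity or moments. It holds for an independent Gaussian Matérn field, by the proof of Lemma 1(a). It also holds for linear processes $e(s)=\sum_j\alpha_j(s)\epsilon_j$ that are independent of $W$ and have the stated path regularity, under two conditions:

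- the innovations are independent, with uniformly bounded densities;
- for each $s$ and $\delta$, some $\alpha_j$ vanishes outside the open $\delta$-ball around $s$ and has $|\alpha_j(s)|\ge c\delta^{\nu_0}$.

To see this, condition on all the other innovations. Condition (E′) allows the error to be correlated with the covariates.

We assume $\partial_eF>0$ and let $T(s,w,\cdot)$ be the inverse of $F(s,w,\cdot)$. The *effect of the $a$th covariate* is
$$\phi_a(s,w,y)=(\partial_{w_a}F)(s,w,T(s,w,y))=-\frac{\partial_{w_a}T}{\partial_yT}(s,w,y).$$
It is the rate at which a response at level $y$ changes with $w_a$ when the error is held fixed.

In the VCM, take $a,b\le L$, possibly equal, and put $\psi=\partial_{x_b}\phi_a+\phi_b\,\partial_y\phi_a$. Differentiating $\phi_a(s,w,F)=\partial_{x_a}F$ gives $\psi(s,w,F)=\partial_{x_a}\partial_{x_b}F$. Since $\mu$ is affine in $x$,
$$\psi=\frac{\partial_{x_a}\partial_{x_b}\sigma}{\sigma}\,(y-\mu),\qquad\text{so}\qquad \mu=y-\frac{\psi}{\partial_y\psi}\quad\text{where }\partial_{x_a}\partial_{x_b}\sigma\ne0. \tag{3}$$
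Thus $\mu$ is the response level at which the curvature in the regressors vanishes.

### 2.2 Estimation

*Contrasts.* Choose an integer $r$ and a lag $\ell\ge n^{-1/d}$. We use contrasts $D_jg=\sum_id_{ji}g(s_i)$, $j\in\mathcal J$, that satisfy $\sum_id_{ji}^2=1$ and vanish on polynomials of degree less than $r$. The sites used by a contrast form its stencil. We require that:

- each stencil has at most $C$ sites, at mutual distances between $c\ell$ and $C\ell$;
- each site lies in at most $C$ stencils;
- each cube in $\mathcal D$ of side $\delta\ge C\ell$ contains at least $cn\delta^d$ stencils.

On a grid, normalized $r$th differences along one axis will do. Under (S), take a lattice whose mesh is a large multiple of $n^{-1/d}$. From each lattice point take a progression of lattice points in $\mathcal D$ along one axis, with spacing of order $\ell$. Let it have one more point than the dimension of the polynomial space. Replace each point by its nearest site and choose a unit vector of weights annihilating the polynomials.

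*Local moments.* Let $h$ be a bandwidth with $1/h$ an integer. Divide $\mathcal D$ into cubes $Q$ of side $h$, called windows, and divide each window into cubes $B$ of side $h^2$, called blocks. Let $\mathcal J_B$ index the stencils inside $B$. With $\widehat\tau_a^2=|\mathcal J|^{-1}\sum_j(D_jW_a)^2$, define the $q$-vector
$$S_B(g)=\Big(\frac1{|\mathcal J_B|}\sum_{j\in\mathcal J_B}\frac{D_jW_a}{\widehat\tau_a}\,D_jg\Big)_{a=1}^q .$$

*Local polynomials.* Pick a site $s_Q\in Q$, and let $\bar Y_Q$ be the mean response in $Q$. Let $\mathcal A_Q$ consist of the polynomials $A(s,w,y)$ of degree at most $p$ whose coefficients are at most $\log n$ in absolute value and which satisfy
$$\partial_yA(s_Q,W(s_Q),\bar Y_Q)=1.$$
In the VCM we keep only the polynomials that are affine in $y$.

Let $\widetilde A$ be the unique polynomial with $E\widetilde A(s,w,y+\varepsilon_1)=A(s,w,y)$, and put $g_A(s_i)=\widetilde A(s_i,W(s_i),Y_i)$. If $\varsigma=0$, and always in the VCM, we have $\widetilde A=A$. In the remaining case we assume that the first $p$ moments of $\varepsilon_1$ are known. Define
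$$\widehat T_Q\in\arg\min_{A\in\mathcal A_Q}\sum_{B\subset Q}|S_B(g_A)|^2,\qquad \widehat\phi_a=-\frac{\partial_{w_a}\widehat T_Q}{\partial_y\widehat T_Q}\quad\text{for }s\in Q. \tag{4}$$
This is a least squares problem with linear constraints. Any measurable minimizer may be used.

In the VCM, define $\widehat\psi$ from $\widehat\phi_a$ and $\widehat\phi_b$ as above. It is affine in $y$, so $\widehat\mu=y-\widehat\psi/\partial_y\widehat\psi$ does not depend on $y$. Put
$$\widehat\theta_l=\partial_{x_l}\widehat\mu\quad(1\le l\le L),\qquad \widehat\theta_0=\widehat\mu-\sum_{l=1}^Lx_l\widehat\theta_l. \tag{5}$$

## 3 Main results

Write $\kappa=\nu_0+d/2$, $\bar\nu=\max(\nu_0,\dots,\nu_q)$ and $\gamma=\min(1,\nu_0,\dots,\nu_q)$. We need two more conditions.

**(R)** $F$ has $p+1$ continuous derivatives on $\mathbb R^{d+q+1}$, and $\partial_eF>0$.

**(H)** $n^{-1/d}\le\ell\le n^{-c}$, and $h\asymp\ell^\eta$ for a fixed $\eta\in(0,1/4)$. The fixed integers $r$ and $p$ satisfy $r>2\bar\nu+d$ and $\eta\gamma(p+1)\ge\kappa$.

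We write $A_n\prec B_n$ if $P(A_n\le n^\epsilon B_n)\to1$ for every $\epsilon>0$. When the two sides depend on a window, block, point or polynomial, the inequality must hold for all of them simultaneously. Define
$$\Delta_n=\ell^{\nu_0+\chi}+\varsigma n^{-1/2},\qquad K_k=k(1+\bar\nu)+\nu_0+5d/2 .$$
Finally, let $\ell_*=n^{-1/d}$ if $\varsigma=0$ and $\ell_*=n^{-1/(2\nu_0+d)}$ if $\varsigma>0$, and put
$$r_n(\nu)=\ell_*^{\kappa-\nu}=\begin{cases}n^{-1/2-(\nu_0-\nu)/d}&\text{if }\varsigma=0,\\ n^{-1/2+\nu/(2\nu_0+d)}&\text{if }\varsigma>0.\end{cases}$$

We begin with the general model. Let $\zeta(s)=(s,W(s),F(s,W(s),e(s)))$.

**Theorem 1** *Assume* (S), (W), (R), (H), *and either* (E) *or* (E′). *For $1\le a\le q$ and every partial derivative $\partial^\alpha$ in $(s,w,y)$ of order at most $k\le p$, the estimator* (4) *satisfies*
$$\max_{i\le n}\big|\partial^\alpha(\widehat\phi_a-\phi_a)(\zeta(s_i))\big|\prec h^{-K_k}\ell^{-\nu_a}\Delta_n. \tag{6}$$
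*In particular, suppose that* (E) *holds and $F$ is infinitely differentiable. Given $k$ and $\epsilon>0$, take $\ell=\ell_*$, $\eta$ small enough and $p$ large enough. Then the left side of* (6) *is $O_p(n^\epsilon r_n(\nu_a))$.*

The rate depends on the covariate whose effect is estimated, but not on the direction in which that effect is differentiated. Together with (3), this lets one rough regressor determine the whole VCM.

**Theorem 2** *In the VCM* (2), *assume the conditions of Theorem 1. Fix $a,b\le L$ and $0\le k\le p-3$. Suppose that*
$$\varrho_n=h^{-K_{k+3}}\ell^{-\max(\nu_a,\nu_b)}\Delta_n$$
*is $O(n^{-c})$. For $\lambda>0$, let $I_\lambda=\{i:|\partial_{x_a}\partial_{x_b}\sigma(s_i,W(s_i))|\ge\lambda\}$. Then, for every $l=0,\dots,L$,*
$$\max_{i\in I_\lambda}\big|\partial_z^k\widehat\theta_l(s_i,W(s_i))-\partial_z^k\theta_l(s_i,Z(s_i))\big|\prec\varrho_n. \tag{7}$$
*In particular, suppose that* (E) *holds, that $\theta$ and $\sigma$ are infinitely differentiable, and that $\nu=\max(\nu_a,\nu_b)<\kappa$. For every $\epsilon>0$, the tuning can be chosen so that the left side of* (7) *is $O_p(n^\epsilon r_n(\nu))$, whatever the indices of the other covariates.*

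*If, in addition, $\theta$ depends only on $z$ and $\partial_{x_a}\partial_{x_b}\sigma$ has no zeros, then there is an estimator $\widetilde\theta$ with*
$$\sup_{z\in Z(\mathcal D)}|\widetilde\theta(z)-\theta(z)|=O_p(n^\epsilon r_n(\nu)).$$

The last theorem shows what cannot be done. Parts (a) and (b) hold even when only one scalar is unknown.

**Theorem 3** *Assume* (S) *and* (W). *Let $e$ be a centered stationary Gaussian field, independent of $W$, with spectral density comparable to $(1+|\omega|^2)^{-\kappa}$. Let $\varepsilon_i\sim N(0,\varsigma^2)$. Given infinitely differentiable functions $\mu$, $g$ and $\sigma>0$ of $(s,w)$, let $P_\vartheta$ be the law of the data when $F=\mu+\vartheta g+\sigma e$. Suppose that $g/\sigma$ depends only on $s$ and on covariates whose index is at least $\nu>0$.*

(a) *If $\nu\le\kappa$ and $\vartheta_n=n^{-\epsilon}r_n(\nu)$ with $\epsilon>0$, then the total variation distance between $P_{\vartheta_n}$ and $P_0$ tends to zero.*

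(b) *If $\nu>\kappa$, there is no consistent test of $P_0$ against $P_1$.*

(c) *In the VCM, consider estimators of a value of $\theta_0$ of the form $\sum_iw_{ni}Y_i$, with weights determined by the sites and covariates. No such estimator is consistent under all three of $(\mu,\sigma)$, $(\mu+1,\sigma)$ and $(\mu,\sigma+1)$.*

**Remark 1** Take $\sigma=1$ and $g=w_a$ in Theorem 3. Under (E), the exponent in Theorem 1 is then seen to be optimal, and the consistency condition $\nu_a<\nu_0+d/2$ is sharp apart from equality. Taking $g=1$ or $g=x_l$ shows that the exponent in Theorem 2 is optimal for every coefficient when $X_a$ and $X_b$ have the smallest index among the covariates. This holds at every smooth $(\theta,\sigma)$.

**Remark 2** The curvature condition cannot be dropped. If $\sigma$ is affine in $x$, then $\mu+\sigma$ is again a VCM regression function. Theorem 3(b) with $g=\sigma$ shows that it cannot be distinguished consistently from $\mu$. Similarly, if all covariates have indices above $\kappa$, no smooth change of $\theta$ can be detected. Theorem 2 relies on $\mu$ being exactly affine in the regressors.

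**Remark 3** Bandyopadhyay and Maity (2018) note that efficient estimation and bandwidth choice depend on the unknown dependence structure. Here no covariance function is modeled or inverted. When $\varsigma=0$, the tuning needs only an upper bound on $\bar\nu$ and a lower bound on $\gamma$, so one estimator attains the stated rates over that whole range. When $\varsigma>0$, the best lag depends on $\nu_0$. If $F$ has only $p+1$ derivatives, with $p$ large, the choice $\eta=\kappa/\{\gamma(p+1)\}$ loses $O(1/p)$ in the exponent.

**Remark 4** Under (E′) with $\varsigma=0$ and infinitely differentiable $F$, Theorem 1 gives the rate $n^{-(\nu_0+\chi-\nu_a)/d+\epsilon}$. The consistency condition $\nu_a<\nu_0+\chi$ is the spectral counterpart of the two conditions of Datta and Stein (2025) for a linear slope. We do not claim that this rate is optimal when $\chi<d/2$. We also do not obtain a limit distribution, or remove the factor $n^\epsilon$, in any of the cases above.

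## 4 An example

The coefficient functions in the simulation of Bandyopadhyay and Maity (2018) give a simple analytic illustration. On the unit square, let
$$Y=\theta_0(Z)+X\theta_1(Z)+\sigma e,\qquad \theta_0(z)=\cos\pi z,\quad\theta_1(z)=\sin\pi z .$$
Let $X$, $Z$ and $e$ be independent Gaussian fields. Give $X$ and $e$ exponential covariances, which have index $1/2$, and give $Z$ a Matérn covariance with index $5/2$. Then $\kappa=3/2$.

If $\sigma=1$, Theorem 3(b) shows that $\theta_0$ cannot be distinguished consistently from any other infinitely differentiable function of $z$. Neither its level nor its shape is estimable.

If instead $\sigma=\exp(X/2)$, then $\phi_1=\theta_1+(y-\mu)/2$ and $\psi=(y-\mu)/4$. Theorem 2 estimates both $\theta_0$ and $\theta_1$ at the rate $n^{-1/2+\epsilon}$, uniformly on the range of $Z$ and without knowledge of $\sigma$. With measurement error the rate is $n^{-1/3+\epsilon}$. If $e$ has index $3/2$ and there is no measurement error, the rate is $n^{-1+\epsilon}$.

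These statements are asymptotic. Small $\epsilon$ requires a high polynomial degree, and we make no claim about small samples.

## 5 Proof of Theorems

### 5.1 Proof of Theorem 1

Write $V=(V_0,\dots,V_q)=(e,W)$ and $v=(v_0,w)$. Let $\Phi(s,v)=(s,w,F(s,w,v_0))$, so that $\zeta(s)=\Phi(s,V(s))$. The map $\Phi$ is a $C^{p+1}$ diffeomorphism onto an open set. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

*Step 1: Local coordinates.* Fix a window $Q=o+h[0,1]^d$. Let $\pi_a(t)$ be the polynomial of degree less than $r$ that interpolates $V_a(o+ht)$ on a fixed unisolvent set of nodes in $[0,1]^d$. For $0\le a\le q$, put
$$U_a(t)=h^{-\nu_a}\{V_a(o+ht)-\pi_a(t)\}.$$
Define
$$\Xi(o+ht)=(t,U(t)),\qquad \Psi(t,u)=\big(o+ht,\ (\pi_a(t)+h^{\nu_a}u_a)_{a=0}^q\big).$$
Then $\Psi(\Xi(s))=(s,V(s))$, and the coefficients of the polynomial map $\Psi$ are $\prec1$.

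For small $\epsilon>0$, let $M_\epsilon=1+\sum_a\|V_a\|_{C^{\nu_a-\epsilon}(\mathcal D)}$. This is almost surely finite. Its Gaussian terms have all moments, by the theorems of Kolmogorov and Fernique. Interpolation is a bounded operator that reproduces Taylor polynomials of degree less than $r$. Hence
$$\|U_a\|_{C^{\nu_a-\epsilon}([0,1]^d)}\le Ch^{-\epsilon}M_\epsilon. \tag{8}$$
It follows that $|\Xi|\prec1$ and that the oscillation of $\Xi$ on a block is $\prec h^\gamma$. The oscillation of $(s,V(s))$ on a window is also $\prec h^\gamma$.

For a polynomial $P(t,u)$, put
$$\rho_a=(\ell/h)^{\nu_a},\qquad \mathcal N(P)=\sum_{a=1}^q\rho_a\|\partial_{u_a}P\|,\qquad \beta_n=h^{-2d-\nu_0}\Delta_n .$$
The seminorm $\mathcal N$ measures the dependence of $P$ on the covariate coordinates. Lemma 3 shows that, for polynomials of bounded degree,
$$\mathcal N(P)\prec\max_{B\subset Q}|S_B(P\circ\Xi)|+\beta_n\|P\|, \tag{9}$$
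$$\max_{B\subset Q}|S_B(P\circ\Xi)|\prec\beta_n\|P\|\qquad\text{if }\mathcal N(P)=0. \tag{10}$$
These bounds hold simultaneously for all $P$, so they apply to random polynomials.

*Step 2: Reduction to polynomials in $\Xi$.* For $A\in\mathcal A_Q$, let $R_A$ be the Taylor polynomial of degree $p$ of $A\circ\Phi$ at $(s_Q,V(s_Q))$. Put $P_A=R_A\circ\Psi$. This polynomial has degree at most $pr$, and $\|P_A\|\prec1$. By Taylor's theorem, for $s\in Q$ and $|\alpha|\le p+1$,
$$|\partial^\alpha(A\circ\Phi-R_A)(s,V(s))|\prec h^{\gamma(p+1-|\alpha|)}. \tag{11}$$
Lemma 1(d) gives $|S_B(g)|\prec\max_{s_i\in B}|g(s_i)|$ for all $g$. Also $h^{\gamma(p+1)}\le C\Delta_n$ by (H). Thus $|S_B(A\circ\zeta-P_A\circ\Xi)|\prec\Delta_n$.

Next let $\xi(s_i)=g_A(s_i)-A(\zeta(s_i))$. This vanishes if $\varsigma=0$. Otherwise, first consider a fixed monomial $A$. Given $V$, the $\xi(s_i)$ are independent and centered, with variances bounded by a finite random variable. The sum $S_B(\xi)$ has $O(nh^{2d})$ terms, with weights $\prec(nh^{2d})^{-1}$. Its conditional second moment is therefore $\prec(nh^{2d})^{-1}$.

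Summing over all $h^{-2d}$ blocks and using Markov's inequality gives $|S_B(\xi)|\prec h^{-2d}n^{-1/2}$. By linearity this extends to all of $\mathcal A_Q$. In both cases,
$$|S_B(g_A)-S_B(P_A\circ\Xi)|\prec\beta_n. \tag{12}$$
The same second moment argument gives
$$|\zeta(s)-(s_Q,W(s_Q),\bar Y_Q)|\prec h^\gamma+h^{-d}n^{-1/2},\qquad s\in Q. \tag{13}$$
The right side of (13) is $O(n^{-c})$.

*Step 3: Comparison with the true transformation.* Let $T_p$ be the Taylor polynomial of degree $p$ of $T$ at $\zeta(s_Q)$, and put
$$A^*=T_p\big/\partial_yT_p(s_Q,W(s_Q),\bar Y_Q).$$
On the compact set $\zeta(\mathcal D)$, the derivatives of $T$ are bounded and $\partial_yT$ is bounded away from zero. In the VCM, $T=(y-\mu)/\sigma$, so $T_p$ is affine in $y$. By (13), with probability tending to one, $A^*\in\mathcal A_Q$ for every $Q$.

Since $T\circ\Phi(s,v)=v_0$, the polynomial $R_{A^*}$ is a multiple of $v_0$. Hence $\mathcal N(P_{A^*})=0$, and (10) and (12) give $|S_B(g_{A^*})|\prec\beta_n$. A window has $h^{-d}$ blocks, so the minimizer $\widehat T=\widehat T_Q$ satisfies $|S_B(g_{\widehat T})|\prec h^{-d/2}\beta_n$. Now (9) and (12) yield
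$$\mathcal N(P_{\widehat T})\prec h^{-d/2}\beta_n=h^{-K_0}\Delta_n. \tag{14}$$

*Step 4: Return to the original coordinates.* For any polynomial $R(s,v)$, the chain rule gives
$$(\partial_{v_b}R)\circ\Psi=h^{-\nu_b}\partial_{u_b}(R\circ\Psi),$$
$$(\partial_{s_m}R)\circ\Psi=h^{-1}\Big\{\partial_{t_m}-\sum_{b=0}^qh^{-\nu_b}(\partial_{t_m}\pi_b)\,\partial_{u_b}\Big\}(R\circ\Psi),$$
where $m$ indexes the spatial coordinates. The first identity and (14) give
$$\|(\partial_{w_a}R_{\widehat T})\circ\Psi\|\prec h^{-K_0}\ell^{-\nu_a}\Delta_n.$$
The two identities show that each further derivative costs a factor $\prec h^{-1-\bar\nu}$.

Evaluate at $\Xi(s)$ and use (11), noting that $h^{\gamma(p-k)}\le Ch^{-K_k}\Delta_n$. For $|\alpha|\le k$ we obtain
$$|\partial^\alpha\partial_{w_a}(\widehat T\circ\Phi)(s,V(s))|\prec h^{-K_k}\ell^{-\nu_a}\Delta_n. \tag{15}$$
Finally, $\partial_{w_a}(\widehat T\circ\Phi)=(\partial_{w_a}\widehat T+\phi_a\partial_y\widehat T)\circ\Phi$, so
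$$\phi_a-\widehat\phi_a=\frac{\{\partial_{w_a}(\widehat T\circ\Phi)\}\circ\Phi^{-1}}{\partial_y\widehat T}.$$
By (13) and the definition of $\mathcal A_Q$, the denominator at $\zeta(s)$ tends to one in probability, uniformly in $s$, and its derivatives are $\prec1$. The derivatives of $\Phi^{-1}$ are bounded on $\zeta(\mathcal D)$. Therefore (15) implies (6).

Under (E) with $\ell=\ell_*$, we have $\Delta_n\asymp\ell_*^\kappa$ and $h^{-K_k}\le Cn^{\eta K_k/d}$. The constant $K_k$ does not depend on $p$. We may thus choose $\eta$ first and then $p$, which proves the last assertion. □

### 5.2 Proof of Theorem 2

By (3) and (5), the value $\partial_z^k\theta_l(s_i,Z(s_i))$ is a fixed rational function of $\zeta(s_i)$ and of the derivatives of $\phi_a,\phi_b$ of order at most $k+3$ at that point. The estimator is the same function of the derivatives of $\widehat\phi_a,\widehat\phi_b$. We may evaluate these at the noiseless point $\zeta(s_i)$ because $\widehat\mu$ does not depend on $y$.

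The denominator of this rational function is a power of $\partial_y\psi=\partial_{x_a}\partial_{x_b}\sigma/\sigma$. For $i\in I_\lambda$, the true arguments lie in a random compact set that does not depend on $n$ and on which the denominator does not vanish. The function is Lipschitz on a neighborhood of that set. By Theorem 1 the errors in its arguments are $\prec\varrho_n=O(n^{-c})$. This proves (7). The rate $n^\epsilon r_n(\nu)$ follows by choosing $\eta$ and $p$ as in Sect. 5.1.

Now suppose that $\partial_{x_a}\partial_{x_b}\sigma$ has no zeros. Its absolute value has a positive random minimum on the graph of $W$ over $\mathcal D$. Letting $\lambda\downarrow0$ shows that (7) holds with the maximum taken over all sites.

Choose $k$ with $\gamma(k+1)\ge\kappa$. Given $z\in Z(\mathcal D)$, take the site at which $Z(s_i)$ is nearest to $z$, and put
$$\widetilde\theta(z)=\sum_{m=0}^k\partial_z^m\widehat\theta(s_i,W(s_i))\,\frac{\{z-Z(s_i)\}^m}{m!}.$$
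By (S), $|z-Z(s_i)|\prec n^{-\gamma/d}$. The Taylor remainder is thus $\prec n^{-\kappa/d}\le r_n(\nu)$, and (7) controls the estimated coefficients. □

### 5.3 Proof of Theorem 3

Condition on the whole field $W$. Constants in this proof may depend on it. The Cameron–Martin space of $e$ is the Sobolev space $H^\kappa(\mathbb R^d)$, with an equivalent norm. Let $u(s)$ be $(g/\sigma)(s,W(s))$ multiplied by a smooth compactly supported function equal to one on $\mathcal D$. Then $u\in C^\alpha$ for every $\alpha<\nu$, and $P_\vartheta$ is obtained by replacing $e$ with $e+\vartheta u$.

(a) Fix a noninteger $\alpha\in(0,\nu)$. The $j$th Littlewood–Paley component of $u$ is $O(2^{-j\alpha})$ in both $L_\infty$ and $L_2$. Truncation at frequency $1/\ell_*$ therefore gives a function $u_*$ with
$$\sup|u-u_*|\le C\ell_*^\alpha,\qquad \|u_*\|_{H^\kappa}\le C\ell_*^{\alpha-\kappa}.$$

Suppose $\varsigma=0$. Add to $u_*$ disjoint smooth bumps of radius $cn^{-1/d}$, so that the result equals $u$ at every site. The added function has $H^m$ norm at most $C\ell_*^{\alpha-m}$ for each integer $m\ge0$, and hence for $m=\kappa$ by interpolation. Shift $e$ by $\vartheta$ times the resulting function.

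Suppose $\varsigma>0$. Shift $e$ by $\vartheta u_*$, and shift $\varepsilon_i$ by $\vartheta\sigma(s_i,W(s_i))(u-u_*)(s_i)$. The squares of the latter shifts sum to at most $C\vartheta^2n\ell_*^{2\alpha}=C\vartheta^2\ell_*^{2\alpha-2\kappa}$.

In both cases the shift turns $P_0$ into $P_\vartheta$. By the Cameron–Martin formula and the data processing inequality, the conditional Kullback–Leibler divergence is at most $C\vartheta^2\ell_*^{2\alpha-2\kappa}$. For $\vartheta=\vartheta_n$ and $\alpha$ close to $\nu$, this tends to zero. Pinsker's inequality and dominated convergence over $W$ prove (a).

(b) Here $u\in H^\kappa$. The conditional divergence between $P_1$ and $P_0$ is at most a finite $C(W)$ for all $n$. By the Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6), the two error probabilities of any test sum to at least $\frac12Ee^{-C(W)}>0$.

(c) Generate the three models from the same $(W,e,\varepsilon)$ and subtract the estimators. Consistency under all three implies $\sum_iw_{ni}\to1$ and $\sum_iw_{ni}e(s_i)\to0$ in probability. The laws of $(W,e)$ and $(W,e+1)$ on $\mathcal D$ are equivalent. Hence $\sum_iw_{ni}\{e(s_i)+1\}\to0$ in probability as well, a contradiction. □

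## Appendix: Supporting lemmas

We assume the conditions of Theorem 1 and use the notation of Sect. 5.1. Put $G_j=(\ell^{-\nu_a}D_jW_a)_{a=1}^q$. The *Gaussian indices* are $1,\dots,q$ under (E) and $0,\dots,q$ under (E′). Let $\nu_b'=\nu_b$ for $b\ge1$, and let $\nu_0'=\nu_0+\chi$.

**Lemma 1**

(a) *Take $N$ points of $\mathcal D$ at mutual distances at least $\delta\le1$. The value of $V$ at one of them has a conditional density, given its values at the others, bounded by $C_N\prod_{a=0}^q\delta^{-\nu_a}$.*

(b) *The eigenvalues of $\operatorname{cov}(G_j)$ lie in $[c,C]$. For real numbers $c_j$, we have $\operatorname{var}(\sum_jc_jG_{ja})\le Cn\ell^d\sum_jc_j^2$.*

(c) *For a Gaussian index $b$ and $s\in\mathcal D$,*
$$|\operatorname{cov}(G_{ja},V_b(s))|\le C\ell^{\nu_b'},\qquad \sum_j\operatorname{cov}(G_{ja},V_b(s))^2\le Cn\ell^{d+2\nu_b'}.$$

(d) *We have $\max_j|G_j|\prec1$. With probability tending to one, $c\le\widehat\tau_a\ell^{-\nu_a}\le C$.*

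*Proof* Let $\mathsf m_a$ be finitely supported signed measures, with $a$ ranging over the Gaussian indices. The spectral bounds give
$$\operatorname{var}\Big(\sum_a\int V_a\,d\mathsf m_a\Big)\asymp\sum_a\|\mathsf m_a\|^2_{H^{-\nu_a-d/2}}. \tag{16}$$
Suppose that $s$ is at distance at least $\delta$ from all other support points. A smooth bump of radius $\delta$ and height one at $s$ has squared $H^{\nu_a+d/2}$ norm at most $C\delta^{-2\nu_a}$. Testing against it shows that (16) is at least $c\sum_a\delta^{2\nu_a}\mathsf m_a(\{s\})^2$.

The conditional covariance matrix of the Gaussian components at $s$ is therefore at least $c\operatorname{diag}(\delta^{2\nu_a})$. This proves (a), using independence and the assumed density bound under (E). Applying the same bound at the site with the largest absolute weight in a stencil gives the lower eigenvalue bound in (b).

For the upper bounds, let $O_j$ be a ball of radius $C\ell$ containing the $j$th stencil, and let $d/2<m\le r$. Sobolev embedding and the Bramble–Hilbert lemma (see Dupont and Scott 1980 for noninteger $m$) approximate a function $g$ uniformly on $O_j$, by a polynomial of degree less than $r$, to within $C\ell^{m-d/2}|g|_{H^m(O_j)}$. Each point lies in at most $Cn\ell^d$ of these balls. Hence
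$$\max_j|D_jg|^2+\frac1{n\ell^d}\sum_j|D_jg|^2\le C\ell^{2m-d}\int|\omega|^{2m}|\widehat g(\omega)|^2\,d\omega, \tag{17}$$
where $\widehat g$ is the Fourier transform. Taking $m=\nu_a+d/2$ and using duality in (16) completes (b).

For (c), let $g=\operatorname{cov}(W_a(\cdot),V_b(s))$ and $\alpha=\nu_a+\nu_b'$. Then $|\widehat g(\omega)|\le C(1+|\omega|)^{-\alpha-d}$. Split $g$ at frequency $1/\ell$. Apply (17) to the low frequencies with $m=r>\alpha+d/2$, and to the high frequencies with $m=(\alpha+d)/2$. Each right side is at most $C\ell^{2\alpha}$, which proves (c).

There are $O(n)$ Gaussian variables $G_{ja}$, with bounded variances, so their maximum is $\prec1$. By (b), the mean of $\widehat\tau_a^2\ell^{-2\nu_a}$ lies in $[c,C]$. Its variance is $2|\mathcal J|^{-2}\operatorname{tr}(\Gamma^2)$, where $\Gamma$ is the covariance matrix of $(G_{ja})_j$. Again by (b), this is at most $C\ell^d\to0$. This proves (d). □

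The next lemma says that no polynomial of unit norm can nearly vanish along the rescaled graph of $(e,W)$.

**Lemma 2** *For each fixed $k\ge1$, we have $\|P\|\prec\sup_{s\in Q}|P(\Xi(s))|$ over all windows and all polynomials $P(t,u)$ of degree at most $k$.*

*Proof* We use the Remez inequality of Brudnyi and Ganzburg (1973). For a convex body $K\subset\mathbb R^m$, a subset $E$ of positive measure and a polynomial $g$ of degree at most $k$, it states that
$$\sup_K|g|\le(4m|K|/|E|)^k\sup_E|g|.$$

Fix $\epsilon>0$ and an integer $N$, and put $M=n^{\epsilon/\{2k(q+1)\}}$. Choose $N$ disjoint finite subsets of $[0,1]^d$ that avoid the interpolation nodes, each of which determines polynomials of degree at most $k$. Fix a nonrandom $P$ with $\|P\|=1$. By equivalence of norms, the $j$th subset contains a point $t_j$ with $\|P(t_j,\cdot)\|\ge c_N$. By the Remez inequality, the set
$$E_j=\{u\in[-M,M]^{q+1}:|P(t_j,u)|\le2n^{-\epsilon}\}$$
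has measure at most $C_NM^{q+1}n^{-\epsilon/k}=C_Nn^{-\epsilon/(2k)}$.

Condition on the values of $V(o+h\,\cdot)$ at the nodes and at $t_1,\dots,t_{j-1}$. These values determine the polynomials $\pi_a$. By Lemma 1(a), $U(t_j)$ has a conditional density bounded by $C_N$. Hence the probability that $U(t_j)\in E_j$ for all $j\le N$ is at most $C_Nn^{-N\epsilon/(2k)}$.

Let $D$ be the dimension of the polynomial space. Its unit sphere has an $n^{-2\epsilon}$-net with $O(n^{2\epsilon D})$ elements, and there are at most $n$ windows. Choose $N$ so that $N\epsilon/(2k)>1+2\epsilon D$. By (8) and a union bound, with probability tending to one, all coordinates of $U$ are bounded by $M$ and every net element satisfies $\sup_Q|P\circ\Xi|>2n^{-\epsilon}$ in every window.

Replacing a unit polynomial by its nearest net element changes its values along $\Xi$ by at most $M^kn^{-2\epsilon}\le n^{-\epsilon}$. Thus every unit polynomial has supremum at least $n^{-\epsilon}$. □

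**Lemma 3** *For each fixed $k$, the bounds* (9) *and* (10) *hold over all windows and all polynomials of degree at most $k$.*

*Proof* By Lemma 1(d), we may replace $S_B$ with $S_B^0(g)=|\mathcal J_B|^{-1}\sum_{j\in\mathcal J_B}G_jD_jg$. Let $\Sigma_B$ be the average of $\operatorname{cov}(G_j)$ over $\mathcal J_B$, and let $\nabla_\rho P=(\rho_a\partial_{u_a}P)_{a=1}^q$. We first show that, for $s\in B$,
$$|S_B^0(P\circ\Xi)-\Sigma_B\nabla_\rho P(\Xi(s))|\prec(h^\gamma+h^{-2d}\ell^{d/2})\,\mathcal N(P)+\beta_n\|P\|. \tag{18}$$
The expression inside the absolute value is linear in $P$, and both $\mathcal N$ and $\|\cdot\|$ are additive over distinct monomials. It therefore suffices to treat one monomial with coefficient one. Under (E), all expectations below are conditional on $e$. In either case $M_\epsilon$ has finite moments of every order.

*Gaussian integration by parts.* Fix $a\ge1$, and put $J_j=D_j(P\circ\Xi)$. This is a polynomial in centered Gaussian variables. Let $\partial_j$ be the derivation that sends each such variable $\xi$ to $\operatorname{cov}(G_{ja},\xi)$. Write $U_{b,i}$ for the value of $U_b$ at the point corresponding to $s_i$. Then
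$$\partial_jJ_{j'}=\sum_b\sum_id_{j'i}\operatorname{cov}(G_{ja},U_{b,i})\,\partial_{u_b}P(\Xi(s_i)), \tag{19}$$
where $b$ runs over the Gaussian indices. The variance formula for the Gaussian divergence (Nualart 2006, Proposition 1.3.1) gives, with sums over $\mathcal J_B$,
$$E\Big\{\sum_j(G_{ja}J_j-\partial_jJ_j)\Big\}^2=E\sum_{j,j'}\operatorname{cov}(G_{ja},G_{j'a})J_jJ_{j'}+E\sum_{j,j'}(\partial_jJ_{j'})(\partial_{j'}J_j). \tag{20}$$

*The fluctuation.* Let $\nu$ be the smallest of $\nu_0$ and the indices of the variables $u_b$ occurring in $P$. Hölder spaces are algebras, and $D_j$ annihilates polynomials of degree less than $r$. Hence (8) gives
$$|J_j|\le C(\ell/h)^{\nu-\epsilon}(h^{-\epsilon}M_\epsilon)^k\le Cn^{C\epsilon}M_\epsilon^k\{\mathcal N(P)+\rho_0\}.$$
By Lemma 1(b), the first term on the right of (20) is at most $Cn\ell^d\sum_jEJ_j^2$.

The variable $U_{b,i}$ is $h^{-\nu_b}$ times a linear combination, with bounded coefficients, of a bounded number of values of $V_b$. Put $\rho_b'=h^{-\nu_b}\ell^{\nu_b'}$, so that $\rho_b'=\rho_b$ for $b\ge1$ and $\rho_0'\le\rho_0$. Lemma 1(c) gives
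$$|\operatorname{cov}(G_{ja},U_{b,i})|\le C\rho_b',\qquad \sum_j\operatorname{cov}(G_{ja},U_{b,i})^2\le Cn\ell^d(\rho_b')^2. \tag{21}$$
The second term in (20) is at most $E\sum_{j,j'}(\partial_jJ_{j'})^2$, which is controlled by (19), (21) and (8). Altogether, (20) is at most
$$Cn\ell^d\,|\mathcal J_B|\,n^{C\epsilon}\{\mathcal N(P)+\rho_0\}^2\,EM_\epsilon^{2k}.$$
We have $|\mathcal J_B|\asymp nh^{2d}$, and there are $h^{-2d}$ blocks in all. Since $\epsilon$ is arbitrary, Markov's inequality yields
$$\Big|\frac1{|\mathcal J_B|}\sum_{j\in\mathcal J_B}(G_{ja}J_j-\partial_jJ_j)\Big|\prec h^{-2d}\ell^{d/2}\{\mathcal N(P)+\rho_0\}. \tag{22}$$
Here $h^{-2d}\ell^{d/2}\rho_0\le\beta_n$, because $\chi\le d/2$.

*The main term.* Take $j'=j$ in (19). The terms with $b=0$, if present, are $\prec\rho_0'\le\beta_n$. In the other terms, replace $\Xi(s_i)$ by $\Xi(s)$. Both points lie in $B$, so by (21) the error is $\prec h^\gamma\mathcal N(P)$. Since $D_j$ annihilates $\pi_b$, we have $\sum_id_{ji}U_{b,i}=\rho_bG_{jb}$. What remains of (19) is therefore
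$$\sum_{b=1}^q\operatorname{cov}(G_{ja},G_{jb})\,\rho_b\,\partial_{u_b}P(\Xi(s)).$$
Averaging over $\mathcal J_B$ and using (22) proves (18).

*Conclusion.* The bound (10) is immediate from (18). For (9), apply Lemma 2 to each $\partial_{u_b}P$ with $b\ge1$. Since the eigenvalues of $\Sigma_B$ are at least $c$, (18) gives
$$\mathcal N(P)\prec\sup_{s\in Q}|\nabla_\rho P(\Xi(s))|\prec\max_{B\subset Q}|S_B^0(P\circ\Xi)|+(h^\gamma+h^{-2d}\ell^{d/2})\,\mathcal N(P)+\beta_n\|P\|.$$
Because $0<\eta<1/4$, the coefficient of $\mathcal N(P)$ on the right is $O(n^{-c})$. That term can be absorbed into the left side, which proves (9). □
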